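# On the Regularity of Sparse ICA Models without Assuming Triangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent component analysis (ICA) from second-order statistics, each support of the mixing matrix determines a set of covariance matrices. If the support can be permuted to triangular form, this set is a smooth manifold described by conditional independences, with no inequality constraints. We ask which other supports have these properties, and answer the question for all non-singular square supports. The covariance set is a manifold, even a topological one, if and only if it equals the covariance set of a triangular support. The supports described exactly by conditional independences form a strictly larger class. We characterize both classes by graphical conditions that can be checked in polynomial time. For causal discovery, the results determine when a linear Gaussian model with feedback, after closure, is an acyclic model, and when d-separation captures all of its constraints.

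## 1 Introduction

With Gaussian sources, the mixing matrix $A$ of an ICA model is observed only through $AA^\top$. Ng, Zheng, Dong and Zhang [12] showed that sparsity can still identify $A$. Their theory places two assumptions on the support. The first, structural variability, is proved to be necessary. The second asks that the support be triangular after row and column permutations. It is adopted to avoid inequality constraints, which they exhibit for a non-triangular $3\times3$ support.

Triangularity gives the model two useful properties. The model is a manifold without boundary, as standard likelihood asymptotics require. It also contains every covariance matrix with the right conditional independences, so testing these amounts to testing the model. Non-triangular supports correspond to directed graphs with cycles, for which examples of singularities and inequalities are known [5, 7, 10]. These examples leave open whether triangularity is needed for either property.

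We determine exactly which supports have each property. The main tool is a *staircase condition*, which combines chordality with a count of sufficiently large columns. We show that a support whose model is a manifold is equivalent to a triangular support. Under structural variability it must be triangular itself, so the second assumption of [12] is then precisely the requirement that the model be a manifold. We also characterize the supports whose models are described by conditional independences, give a polynomial-time test for both properties, and translate the results to causal discovery.

## 2 Problem Setting

Let $x=As$, where $s\in\mathbb R^n$ is standard Gaussian and $A$ is non-singular. Throughout, $\xi$ is the support of some non-singular $n\times n$ matrix, and $S_v\subseteq[n]$ is the support of its $v$-th column. We permute the columns so that $v\in S_v$ for all $v$. The directed graph $\mathcal G$ has an arc $u\to v$ whenever $u\in S_v\setminus\{v\}$.

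**Definition 1 (Covariance Set [12]).** The covariance set of $\xi$ is
$$\boldsymbol\Sigma(\xi)=\{AA^\top: A\text{ is non-singular and }\operatorname{supp}(a_v)\subseteq S_v\text{ for all }v\}.$$
Two supports are *covariance equivalent* if their covariance sets are equal.

**Definition 2 (Independence Completeness).** Let $\mathcal M(\xi)$ be the set of positive definite matrices that satisfy every conditional independence equation $\det\Sigma_{\{u\}\cup C,\{v\}\cup C}=0$ valid throughout $\boldsymbol\Sigma(\xi)$. We call $\xi$ *independence complete* if $\boldsymbol\Sigma(\xi)=\mathcal M(\xi)$.

We refer to the two structural assumptions of [12], but impose neither.

**Assumption 1 (Structural Variability).** $|S_u\triangle S_v|\ge2$ for all $u\ne v$.

**Assumption 2 (Triangularity).** Row and column permutations make $\xi$ lower triangular. Equivalently, $\mathcal G$ is acyclic [12].

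**Notations.** The $v$-th column of $A$ is $a_v$. A symmetric matrix is *supported on* an undirected graph with vertex set $V\subseteq[n]$ if it vanishes outside $V\times V$ and at all pairs of distinct nonadjacent vertices. A *$k$-clique* is a set of $k$ pairwise adjacent vertices. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. Manifolds have no boundary.

## 3 Regularity Results without Assuming Triangularity

Section 3.1 describes equality constraints that every support imposes. Section 3.2 determines when they are the only constraints and derives the main results. Sections 3.3 and 3.4 discuss related conditions and causal discovery. All proofs are in the appendices.

### 3.1 Constraints Arising from Blocks

A *block* is a strongly connected component $K$ of $\mathcal G$. Its *columns* are the sets $S_v$ with $v\in K$. Write $V_K$ for their union, and call the elements of $V_K\setminus K$ the *parents* of $K$. We use two graphs on $V_K$:

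- $\Gamma_K$ joins two vertices if they lie in a common column of $K$.
- $\Gamma_K^*$ is obtained from $\Gamma_K$ by joining all pairs of parents.

Order the blocks so that each comes after the blocks containing its parents. Given a positive definite $\Sigma$, let $K$ be the last block and put
$$\Phi_K(\Sigma)=\Sigma_{:,K}\,\Sigma_{K,K}^{-1}\,\Sigma_{K,:}.$$
Subtract this term and repeat on the remaining variables. This block Cholesky procedure gives $\Sigma=\sum_K\Phi_K(\Sigma)$.

If $\Sigma=AA^\top$ with $A$ supported in $\xi$, then $\Phi_K(\Sigma)=\sum_{v\in K}a_va_v^\top$. Hence $\Phi_K(\Sigma)$ is supported on $\Gamma_K$. Its entries are rational in $\Sigma$, so these zeros are equality constraints.

### 3.2 Characterization of Regular Supports

**Definition 3 (Cluster).** For $k\ge1$, link two $k$-cliques of a graph if they lie in a common clique. A *$k$-cluster* is a connected component of this relation. Its *vertex set* is the union of its members.

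**Definition 4 (Staircase).** A block $K$ is a *staircase* if $\Gamma_K$ is chordal and
$$\#\{v\in K:|S_v\cap U|\ge k\}\ \ge\ |U|-k+1\tag{1}$$
for every $k$ and every $k$-cluster of $\Gamma_K$ whose vertex set $U$ satisfies $|U\setminus K|<k$.

The intuition is that such a cluster carries a matrix of rank $|U|-k+1$ whose range has no nonzero vector with fewer than $k$ nonzero entries. Only the columns counted in (1) can contribute to that matrix. Blocks with one vertex are always staircases.

**Theorem 1 (Description by Zeros).** For each block $K$, let $G_K$ be a graph with $\Gamma_K\subseteq G_K\subseteq\Gamma_K^*$. Then
$$\boldsymbol\Sigma(\xi)\subseteq\{\Sigma\succ0:\Phi_K(\Sigma)\text{ is supported on }G_K\text{ for all }K\}.\tag{2}$$
Equality holds if and only if every block $K$ is a staircase and has $G_K=\Gamma_K$.

In particular, a support whose blocks are staircases imposes no inequality constraints. Two choices of $G_K$ lead to our main results.

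**Theorem 2 (Independence Completeness).** A support is independence complete if and only if every block $K$ satisfies both conditions below.

- (a) $K$ is a staircase.
- (b) If two parents of $K$ lie in a common set $S_w$, where $w$ is an ancestor of $K$ in $\mathcal G$, then they lie in a common column of $K$.

**Theorem 3 (Manifolds Are Triangular).** The following are equivalent.

- (a) $\boldsymbol\Sigma(\xi)$ is a topological manifold.
- (b) $\boldsymbol\Sigma(\xi)$ is a smooth submanifold of the positive definite cone.
- (c) $\xi$ is covariance equivalent to a support satisfying Assumption 2.
- (d) Every block is a staircase, and any two of its parents lie in a common column of the block.

**Example 1.** All four supports below violate Assumption 2. They show that the three classes differ.

| Columns | All blocks staircases | Independence complete | Manifold |
|---|---|---|---|
| $\{1\},\{2,3\},\{1,2,3\}$ | yes | yes | yes |
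| $\{1\},\{2\},\{1,3,4\},\{2,3,4\}$ | yes | yes | no |
| $\{1\},\{1,2\},\{1,3,4\},\{2,3,4\}$ | yes | no | no |
| $\{1,2\},\{2,3\},\{1,3\}$ | no | no | no |

The second is the classical feedback graph of [13, 15]. The fourth is the example with an inequality constraint in [12].

For the supports relevant to identifiability, passing to an equivalent support is unnecessary.

**Corollary 1 (Necessity of Triangularity).** Suppose that $\xi$ satisfies Assumption 1. Then $\boldsymbol\Sigma(\xi)$ is a manifold if and only if $\xi$ satisfies Assumption 2.

We can also say how regularity fails.

**Corollary 2 (Singularity or Inequality).** Suppose that $\xi$ is not covariance equivalent to a triangular support. Let $X$ be the Zariski closure of $\boldsymbol\Sigma(\xi)$. Then the identity is a singular point of $X$, or $\boldsymbol\Sigma(\xi)$ misses a nonempty relatively open set of positive definite points of $X$.

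### 3.3 Related Conditions on the Support

The name "staircase" comes from the following special case.

**Corollary 3 (Unconstrained Supports).** The set $\boldsymbol\Sigma(\xi)$ contains every positive definite matrix if and only if, for every $k$, the $k$-th smallest column has at least $k$ entries.

This count appears in the exact identification theory for structural vector autoregressions of Rubio-Ramírez, Waggoner and Zha [14], whose construction gives its sufficiency. Condition (1) extends it to models with equality constraints.

Agler, Helton, McCullough and Rodman [1] showed that all positive semidefinite matrices on a graph split into rank-one terms on cliques exactly when the graph is chordal. Our setting allows only one term per prescribed column, which leads to (1). It also restricts the rank, so the necessity of chordality needs a new argument (Lemma 6).

Ghassami et al. [10] study covariance equivalence through sequences of rotations, and we use their basic rotation step. Drton, Foygel and Sullivant [6] showed that the standard parametrization of a cyclic model is not injective. Theorem 3 concerns the covariance set itself, whatever its parametrization. The closest analogue we know is due to Evans [9], who showed that an acyclic model with hidden variables and discrete observations has no inequality constraints exactly when it is equivalent to a model without hidden variables.

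### 3.4 Connection with Causal Discovery

A linear Gaussian structural equation model on $\mathcal G$ has precision matrix $AA^\top$, where $A=(I-B)\Omega^{-1/2}$ [12]. Up to column signs, these are the non-singular matrices supported in $\xi$ with nonzero diagonal. Thus $\boldsymbol\Sigma(\xi)$ is the closure of the set of precision matrices within the positive definite cone.

Spirtes [15] showed that d-separation gives exactly the conditional independences of this model, and Richardson [13] characterized when two cyclic graphs have the same ones. Theorem 2 determines when these independences describe the whole closed model. Theorem 3 determines when that model is the model of a directed acyclic graph (DAG).

Graphs without two-cycles have the expected dimension [2]. Nevertheless, they can have neither property unless they are acyclic.

**Corollary 4 (Graphs without Two-Cycles).** Every staircase block with more than one vertex contains a two-cycle. Hence, if $\mathcal G$ has no two-cycles, independence completeness and the manifold property are each equivalent to acyclicity.

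## 4 Verification Method

The conditions above can be checked without deriving any polynomial constraints.

1. Find a column permutation with nonzero diagonal, and compute the blocks.
2. For each block, test whether $\Gamma_K$ is chordal and, if so, compute a clique tree.
3. For each $k$, read off the $k$-clusters using Lemma 2 and check (1).
4. Check the condition on pairs of parents in Theorem 2 or Theorem 3.

A chordal graph has at most as many maximal cliques as vertices, so every step takes polynomial time. When Theorem 3(d) holds, its proof constructs an equivalent DAG. Comparing skeletons and v-structures [17] then decides, in polynomial time, whether an arbitrary support is covariance equivalent to a given triangular one.

## 5 Conclusion

We characterized the supports whose covariance sets are manifolds, and those whose covariance sets are described by conditional independences. Up to covariance equivalence, triangularity is necessary for the first property but not for the second.

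We have not classified the supports whose covariance sets are described by arbitrary polynomial equations. The staircase condition is sufficient for this but not necessary. For the columns $\{1\},\{2\},\{1,3,4,5\},\{2,3,4\},\{5\}$, the block $\{3,4\}$ violates (1), yet its only additional constraint is that a $2\times2$ minor of $\Phi_{\{3,4\}}$ vanishes. By Corollary 2, every unclassified case is singular at the identity.

# Appendices

## A Preliminaries

**Cones and rotations.** For a list $\mathcal S$ of sets, let $C(\mathcal S)$ consist of all sums $\sum_{S\in\mathcal S}a_Sa_S^\top$ with $\operatorname{supp}(a_S)\subseteq S$, one term per entry of the list. This set is closed, because the trace bounds the vectors $a_S$. A Givens rotation of two vectors can zero any chosen coordinate of one of them. Hence, as in [10],
$$C(S,S)=C(S,S\setminus\{i\})\qquad(i\in S).\tag{3}$$

**Chordal graphs.** We use the following standard properties [1, 16].

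- (P1) A vertex outside an induced path that is adjacent to both ends is adjacent to the whole path.
- (P2) If a vertex of a cycle meets no chord, its two neighbors on the cycle are adjacent.
- (P3) The maximal cliques form the nodes of a *clique tree*, in which the nodes containing any given vertex form a subtree.
- (P4) There is a perfect elimination ordering ending in any prescribed clique.
- (P5) A positive semidefinite matrix of rank $m$ supported on the graph is a sum of $m$ terms $aa^\top$, each supported on a clique.

**Blocks.** Strong connectivity gives three facts about a block $K$.

- (B1) The induced graph $\Gamma_K[K]$ is connected.
- (B2) A nonempty proper subset $B\subset K$ meets at least $|B|+1$ columns of $K$. It meets its own columns and the column at the head of an arc from $B$ to $K\setminus B$.
- (B3) If $v,w\in K$ and $v\in S_w$, some perfect matching of $\xi$ matches row $v$ to column $w$. For $v\ne w$, shift the diagonal matching along a directed cycle through $v\to w$.

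**Block coordinates.** For a graph $G$ whose vertex set contains $K$, define
$$\mathcal P(G,K)=\{\Phi\succeq0:\Phi\text{ is supported on }G,\ \operatorname{rank}\Phi=\operatorname{rank}\Phi_{K,K}=|K|\}.$$
Such a matrix equals $\Phi_{:,K}\Phi_{K,K}^{-1}\Phi_{K,:}$, so its rows in $K$ determine it.

The block Cholesky procedure is invertible. The rows in $K$ of the matrices $\Phi_K(\Sigma)$ therefore give global coordinates on the positive definite cone, rational in both directions. Each diagonal block ranges over all positive definite matrices, and the entries toward earlier blocks are free. In terms of the tuple $(\Phi_K)_K$, the right side of (2) is $\prod_K\mathcal P(G_K,K)$, and
$$\boldsymbol\Sigma(\xi)=\prod_K\big(C(\mathcal S_K)\cap\mathcal P(\Gamma_K,K)\big),\qquad\mathcal S_K=(S_v)_{v\in K}.\tag{4}$$

## B Proofs of Useful Lemmas

**Lemma 1 (Lower Rank).** Suppose $\mathcal P(G,K)\subseteq C(\mathcal S)$. Then $C(\mathcal S)$ contains every $\Psi\succeq0$ supported on $G$ with $\operatorname{rank}\Psi=\operatorname{rank}\Psi_{K,K}$.

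*Proof.* The rank condition says that the range of $\Psi$ projects injectively to $\mathbb R^K$. Choose $J\subseteq K$ so that the vectors $e_v$, $v\in J$, span a complement of the image. Then $\Psi+\varepsilon\sum_{v\in J}e_ve_v^\top\in\mathcal P(G,K)$ for $\varepsilon>0$. Let $\varepsilon\to0$. ∎

For $l\ge k$, all $k$-subsets of members of an $l$-cluster belong to a single $k$-cluster. We say that the $l$-cluster is *below* it, and is its *child* if $l=k+1$. The clusters thus form a forest, and each is below itself. A clique *serves* a cluster if it contains one of its members. The clusters served by one clique form a chain.

Any two members of a $k$-cluster are connected by *steps* $T\to T'$ in which $T\cup T'$ is a $(k+1)$-clique. Indeed, inside a common clique we can exchange one vertex at a time.

**Lemma 2 (Clusters of a Chordal Graph).** In a clique tree, keep the nodes of size at least $k$ and the edges whose ends share at least $k$ vertices. The remaining components correspond to the $k$-clusters. If a $k$-cluster has vertex set $U$, then:

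- (a) every clique with at least $k$ vertices in $U$ serves it;
- (b) exactly $|U|-k+1$ clusters are below it.

*Proof.* The nodes containing a given $k$-clique form a subtree whose edges are all kept. Conversely, the ends of a kept edge share a $k$-clique. This gives the correspondence.

Let $\mathcal T$ be the component of the given cluster. For a $k$-clique inside $U$, the subtrees of its vertices meet one another and meet $\mathcal T$. By the Helly property of subtrees, a node of $\mathcal T$ contains that clique. This proves (a).

For (b), give each edge of $\mathcal T$ the size of the intersection of its ends. The number of $l$-clusters below the given one is the number of nodes of $\mathcal T$ of size at least $l$ minus the number of such edges. Summing over $l\ge k$ gives
$$\sum_{\text{nodes }Q}(|Q|-k+1)-\sum_{\text{edges }QQ'}(|Q\cap Q'|-k+1)=|U|-k+1.$$
Here we used that $\mathcal T$, and the part of it containing any vertex of $U$, has one more node than edges. ∎

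A family $\mathcal D$ of clusters is *closed* if it contains every cluster below one of its elements. A *placement* of $\mathcal D$ chooses one member from each cluster in $\mathcal D$.

**Lemma 3 (Moving Columns).** All placements of a closed family $\mathcal D$ have the same cone, denoted $C(\mathcal D)$.

*Proof.* We show that the choice at any cluster can be changed arbitrarily, without changing the cone, by altering only choices below it. We use induction from the leaves. A leaf has only one member. For a step $T\to T'$, the clique $T\cup T'$ belongs to a child. By induction, move the choice at that child to $T\cup T'$. Then (3) replaces $T$ by $T'$.

Setting the choices from the top of the forest downward now reaches any placement. ∎

**Lemma 4 (Absorbing a Column).** For a closed family $\mathcal D$ and a clique $S$, there is a closed family $\mathcal D'$ with $|\mathcal D'|\le|\mathcal D|+1$ and $C(\mathcal D)+C(S)\subseteq C(\mathcal D')$.

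*Proof.* Call a clique $T$ *adequate* if $C(\mathcal D)+C(S)\subseteq C(\mathcal D)+C(T)$. The clique $S$ is adequate, and so is every clique containing an adequate one. If an adequate $T$ has its cluster in $\mathcal D$, then Lemma 3 and (3) show that every $T\setminus\{i\}$ is adequate.

If the empty set is adequate, take $\mathcal D'=\mathcal D$. Otherwise a minimal adequate clique has its cluster outside $\mathcal D$. Among adequate cliques with cluster outside $\mathcal D$, choose one of maximum size $k$, and let $\mathcal C$ be its cluster.

A $(k+1)$-clique containing an adequate $k$-clique is adequate. By maximality its cluster is in $\mathcal D$, so all its $k$-subsets are adequate. Following steps, every member of $\mathcal C$ is adequate, and hence every child of $\mathcal C$ is in $\mathcal D$. Take $\mathcal D'=\mathcal D\cup\{\mathcal C\}$. ∎

**Lemma 5 (Counting Criterion).** Let $G$ be chordal, $K$ a set of its vertices, and $\mathcal S$ a list of cliques. The following are equivalent.

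- (a) $\mathcal P(G,K)\subseteq C(\mathcal S)$.
- (b) For every $k$-cluster whose vertex set $U$ has $|U\setminus K|<k$, at least $|U|-k+1$ entries of $\mathcal S$ have $k$ or more vertices in $U$.

In that case, each $\Phi\in\mathcal P(G,K)$ lies in $C(\mathcal D)$ for a closed family $\mathcal D$ of $|K|$ clusters served by distinct entries of $\mathcal S$.

*Proof.* **(a) ⇒ (b).** We use a kernel in general position, as in [11]. Start from one member of the cluster and visit all members by steps. Each step reaches at most one new vertex. Record the first member and each member that reaches a new vertex, obtaining $T_1,\dots,T_r$ with $r=|U|-k+1$.

Let $Y$ be a $(k-1)\times|U|$ Vandermonde matrix with distinct nodes; for $k=1$, take $\ker Y=\mathbb R^U$. Every nonzero vector in $\ker Y$ has at least $k$ nonzero entries. Choose $b_i\in\ker Y$ with support $T_i$. The new vertices make these vectors independent, so $\Psi=\sum_ib_ib_i^\top$ has range $\ker Y$.

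Since $|U\setminus K|<k$, this range projects injectively to $\mathbb R^K$. By Lemma 1, $\Psi=\sum_{S\in\mathcal S}a_Sa_S^\top$. The vectors $a_S$ lie in $\ker Y$ and span it. At least $r$ are nonzero, and each of these has at least $k$ nonzero entries in $U$.

**(b) ⇒ (a).** Let $\Phi\in\mathcal P(G,K)$. By (P5) and repeated use of Lemma 4, $\Phi\in C(\mathcal D)$ for a closed family with $|\mathcal D|\le|K|$. Write $\Phi$ using a placement of $\mathcal D$. Since $\Phi_{K,K}$ is non-singular, $|\mathcal D|=|K|$ and the vectors used have independent restrictions to $K$.

Consider a $k$-cluster in $\mathcal D$ with vertex set $U$. The $|U|-k+1$ clusters below it contribute vectors supported in $U$. Thus $|U|-k+1\le|U\cap K|$, that is, $|U\setminus K|<k$. By (b) and Lemma 2, each cluster in $\mathcal D$ is served by at least as many entries of $\mathcal S$ as there are clusters below it.

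The topmost clusters of any subfamily of $\mathcal D$ are served by disjoint sets of entries. Hall's condition follows, so the clusters of $\mathcal D$ can be assigned distinct entries that serve them. These entries contain a placement of $\mathcal D$, and Lemma 3 gives $\Phi\in C(\mathcal S)$. ∎

The next lemma handles holes that contain many parents.

**Lemma 6 (Common Neighbors of a Hole).** Let $K$ be a block, and let $Z$ be a hole of $\Gamma_K$ minimizing $m=|Z\setminus K|$. If $m\ge3$, then $K\setminus Z$ contains a clique of at least $m$ vertices, each adjacent to all of $Z$.

*Proof.* Put $R=Z\setminus K$ and work in $\Gamma_K[K\cup R]$. By minimality every hole contains $R$, so every induced subgraph omitting a vertex of $R$ is chordal. The set $R$ cuts each hole into $m$ induced paths, called *segments*, which include their ends.

Let $Q$ be the set of vertices of $K$ adjacent to all of $R$. It is disjoint from every hole, because $m\ge3$. Applying (P1) to each segment shows that each vertex of $Q$ is adjacent to all of $Z$. Moreover, $Q$ is a clique. Otherwise two of its vertices and two nonadjacent vertices of $Z$ would form a hole not containing $R$. It remains to show $|Q|\ge m$.

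Call two vertices of a hole *far* if no segment contains both. Each of the two paths between them along the hole then has an interior vertex in $R$. A set with no far pair either lies in one segment, or equals $R$ with $m=3$.

**Step 1: for no hole $Z'$ does a path with interior in $K\setminus(Q\cup Z')$ join far vertices of $Z'$.** Take a counterexample $a,p_1,\dots,p_t,b$ with $t$ minimal over all holes. The path is induced and $t\ge1$.

If $t=1$, apply (P1) to both $a$–$b$ paths along $Z'$. This gives $p_1\in Q$, a contradiction. So $t\ge2$, and the neighbors of $p_1$ on $Z'$ contain no far pair. As $p_1\notin Q$, they lie in one segment.

The path forms a cycle with either side of $Z'$. That cycle omits a vertex of $R$ and has no chord at $a$. By (P2), $p_1$ is adjacent to both neighbors of $a$ on $Z'$. Hence $a$ is interior to the segment, and $b$ is outside it. Replace the part of the segment strictly between the extreme neighbors of $p_1$ by $p_1$. The result is a hole in which $p_1$ and $b$ are far and are joined by a shorter path, a contradiction.

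**Step 2: each component of $\Gamma_K[K\setminus Q]$ has at most two neighbors in $R$.** Let $B$ be a component of $\Gamma_K[K\setminus(Q\cup Z)]$. By Step 1, its neighbors on $Z$ contain no far pair.

Suppose that they form $R$, with $m=3$. Some segment has an interior vertex, since $|Z|\ge4$. That segment and a shortest path through $B$ between its ends form a hole omitting a vertex of $R$, which is impossible. Thus each such $B$ attaches within a single segment. Adding back the interiors of the segments proves the claim.

**Step 3: counting columns.** For each segment, choose a column of $K$ containing one of its edges. These $m$ columns are distinct, because a clique contains at most one edge of $Z$.

Every column meets at most one component of $\Gamma_K[K\setminus Q]$. If a chosen column meets a component, that component is adjacent to both ends of the segment. Indeed, either it contains the interior of the segment, or the segment is a single edge inside the column. By Step 2, different chosen columns meet different components.

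Every component $B$ is a proper subset of $K$. Otherwise all $m$ chosen columns would meet it. By (B2), $B$ meets at least $|B|+1$ columns. Let $c$ be the number of components and $c'$ the number of columns meeting none. Then $c+c'\ge m$ and
$$|K|\ge|K\setminus Q|+c+c'.$$
Therefore $|Q|\ge m$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

The inclusion follows from (4). Equality holds if and only if $\mathcal P(G_K,K)\subseteq C(\mathcal S_K)$ for every block. If $K$ is a staircase and $G_K=\Gamma_K$, Lemma 5 gives this inclusion. Conversely, assume the inclusion.

**The graphs agree.** Suppose that parents $u,u'$ are adjacent in $G_K$ but not in $\Gamma_K$. Choose respective neighbors $w,w'\in K$. Let $P=I-\varepsilon J$, where $J$ is the adjacency matrix of $\Gamma_K[K]$. For small $\varepsilon>0$, the matrix $P$ is positive definite, and $P^{-1}$ has positive entries by (B1).

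Define $\Phi\in\mathcal P(G_K,K)$ by $\Phi_{K,K}=P$, $\Phi_{K,u}=e_w$ and $\Phi_{K,u'}=e_{w'}$, with all other entries in the rows $K$ zero. Then $\Phi_{u,u'}=(P^{-1})_{w,w'}\ne0$. This entry vanishes on $C(\mathcal S_K)$, a contradiction.

**The graph is chordal.** Otherwise choose a hole $Z$ minimizing $m=|Z\setminus K|$. Label it $1,\dots,\ell$ and put $\theta=\pi/\ell$. Let $\Psi$ be the matrix of the quadratic form
$$2\cos\theta\sum_{i=1}^{\ell}z_i^2-2\sum_{i=1}^{\ell-1}z_iz_{i+1}+2z_\ell z_1.$$
Its eigenvalues are $2\cos\theta-2\cos((2j+1)\theta)$ for $0\le j<\ell$. It is therefore nonzero and positive semidefinite, with kernel spanned by $(\cos i\theta)_i$ and $(\sin i\theta)_i$.

Any two of the planar vectors $(\cos i\theta,\sin i\theta)$ are independent. Hence every nonzero vector in the range of $\Psi$ has at least three nonzero entries. Each column of $K$ meets $Z$ in at most two vertices, so no matrix in $C(\mathcal S_K)$ has principal submatrix $\Psi$ on $Z$.

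If $m\le2$, the range of $\Psi$ projects injectively to $\mathbb R^K$. Extending $\Psi$ by zeros contradicts Lemma 1.

If $m\ge3$, write $\Psi$ as the Gram matrix of vectors $r_z$, $z\in Z$. Assign copies of the $m$ vectors with $z\notin K$ to distinct vertices of the clique from Lemma 6. Assign zero to all other vertices outside $Z$. The resulting Gram matrix is supported on $\Gamma_K$, and the vectors at $K$ span all the vectors. This again contradicts Lemma 1.

Thus $\Gamma_K$ is chordal, and Lemma 5 gives (1). ∎

### C.2 Proof of Theorem 2

Call $W$ *ancestral* if $S_w\subseteq W$ for all $w\in W$. Its *moral graph* joins the pairs that lie in a common $S_w$ with $w\in W$. Write $\Sigma^W$ for the Schur complement of $\Sigma$ onto $W$.

We use the theorem of Spirtes [15] in its moral graph form. A conditional independence holds in all linear Gaussian structural equation models on $\mathcal G$ if and only if it is a separation statement in the moral graph of an ancestral set containing its variables.

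By Jacobi's identity for complementary minors, the conditional independence equations for $\Sigma$ and for $\Sigma^{-1}$ form the same family. We may therefore read $\Sigma$ as a precision matrix, and $\Sigma^W$ is then the marginal precision on $W$. A non-singular Gaussian law satisfies all separation statements of an undirected graph exactly when its precision is supported on that graph. Hence $\Sigma\in\mathcal M(\xi)$ if and only if
$$\Sigma^W\text{ is supported on the moral graph of }W\text{ for every ancestral }W.\tag{5}$$

Let $G_K$ be the subgraph induced on $V_K$ by the moral graph of the smallest ancestral set containing $K$. Ancestors outside $K$ have columns disjoint from $K$, so $\Gamma_K\subseteq G_K\subseteq\Gamma_K^*$. We show that $\mathcal M(\xi)$ is the right side of (2) for these graphs.

First suppose only that every $\Phi_K(\Sigma)$ vanishes outside $V_K\times V_K$. Factor each term using $|K|$ columns, obtaining a block triangular $F$ with $\Sigma=FF^\top$. For ancestral $W$, we have $F_{W^c,W}=0$ and $F_{W^c,W^c}$ is invertible. Therefore
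$$\Sigma^W=F_{W,W}F_{W,W}^\top=\sum_{K\subseteq W}\Phi_K(\Sigma).\tag{6}$$
If each $\Phi_K(\Sigma)$ is supported on $G_K$, then (6) gives (5).

Conversely, assume (5). Let $W$ consist of $K$ and all earlier blocks. The rows in $K$ of $\Phi_K(\Sigma)$ are those of $\Sigma^W$, so they vanish outside $V_K$. Thus $\Phi_K(\Sigma)$ vanishes outside $V_K\times V_K$, and (6) applies.

Now let $W$ be the smallest ancestral set containing $K$. The set $W\setminus K$ is also ancestral, and $\Phi_K(\Sigma)=\Sigma^W-\Sigma^{W\setminus K}$. By (5), this matrix is supported on $G_K$.

Condition (b) of Theorem 2 says exactly that $G_K=\Gamma_K$. Theorem 1 completes the proof. ∎

### C.3 Proof of Theorem 3

Let $\mathcal N$ be the right side of (2) with $G_K=\Gamma_K^*$. By Theorem 1, statement (d) is equivalent to $\boldsymbol\Sigma(\xi)=\mathcal N$.

Let $E$ consist of the edges of $\Gamma_K$ with at least one end in $K$, taken over all blocks. In block coordinates, $\mathcal N$ is a convex open subset of a coordinate subspace of dimension $n+|E|$. It is therefore a connected analytic manifold of that dimension. The set $\boldsymbol\Sigma(\xi)$ is closed in $\mathcal N$, because $C(S_1,\dots,S_n)$ is closed.

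**(d) ⇒ (c).** This is the elimination argument for chain graphs [3]. By (P4), order $\Gamma_K$ for perfect elimination with its parents last. For $v\in K$, let $T_v$ consist of $v$ and its later neighbors. Gaussian elimination shows that $\mathcal P(\Gamma_K,K)$ consists exactly of the sums $\sum_{v\in K}a_va_v^\top$ with $\operatorname{supp}(a_v)\subseteq T_v$ and $(a_v)_v\ne0$. Over all blocks, the sets $T_v$ form a triangular support with covariance set $\mathcal N$.

**(c) ⇒ (b) ⇒ (a).** The map $L\mapsto LL^\top$ is a diffeomorphism from lower triangular matrices with positive diagonal onto the positive definite cone. A triangular support selects a linear slice of its domain.

**(a) ⇒ (d).** We examine the model at the identity, as in [8]. For $uv\in E$, we claim that $\boldsymbol\Sigma(\xi)$ contains every positive definite matrix whose off-diagonal entries vanish outside the pair $uv$.

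Say $v\in K$ and $u,v\in S_w$ with $w\in K$. By (B3), match row $v$ to column $w$. The entries of this perfect matching, together with the entry $(u,w)$, give an arbitrary $2\times2$ Cholesky factor and a diagonal factor on the other variables. This proves the claim.

If $\boldsymbol\Sigma(\xi)$ is smooth, the claim shows that its tangent space at $I$ has dimension at least $n+|E|$. For a topological manifold we use Borel's formula [4, Chapter XIII]:

> Let a finite elementary abelian 2-group $\Lambda$ act continuously on a manifold and fix a point $p$. For a subgroup $H$, let $d(H)$ be the mod 2 cohomological dimension of the component of its fixed set containing $p$. Then $d(\{1\})-d(\Lambda)=\sum_H\big(d(H)-d(\Lambda)\big)$, where $H$ runs over the subgroups of index two.

Let $\Lambda$ be the group of diagonal sign matrices $D$, acting on $\boldsymbol\Sigma(\xi)$ by $\Sigma\mapsto D\Sigma D$, and take $p=I$. The fixed set of $\Lambda$ consists of the positive diagonal matrices, so $d(\Lambda)=n$. For $uv\in E$, the subgroup $\{D:D_{uu}=D_{vv}\}$ fixes exactly the matrices in the claim, so it contributes $1$. These subgroups are distinct, and all other terms are nonnegative.

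The component of $\boldsymbol\Sigma(\xi)$ containing $I$ therefore has dimension at least $\dim\mathcal N$. By invariance of domain, it is open in $\mathcal N$. It is also closed, so it equals $\mathcal N$. ∎

## D Proofs of Other Results

**Proof of Corollary 1.** Assumption 2 gives a manifold by Theorem 3. Conversely, suppose that Theorem 3(d) holds and that some block has $|K|\ge2$. By Lemma 5, its columns are matched to a closed family $\mathcal D$ of $|K|$ clusters that they serve. A leaf cluster consists of one maximal clique, which must equal its matched column.

Suppose $\mathcal D$ contains a non-leaf. Choose one whose children are all leaves, say a $k$-cluster. Its matched column has $k$ or $k+1$ vertices and lies in the $(k+1)$-clique of some child. That clique is another column, contradicting Assumption 1.

So the columns of $K$ are distinct maximal cliques. The parents form a clique, so (P4) gives a vertex of $K$ that lies in only one maximal clique. This contradicts (B2). All blocks are therefore singletons, and $\mathcal G$ is acyclic. ∎

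**Proof of Corollary 2.** The claim in Appendix C.3 holds for every support. It shows that the Zariski tangent space of $X$ at $I$ has dimension at least $\dim\mathcal N$. If $I$ is non-singular, the semialgebraic set $\boldsymbol\Sigma(\xi)$ thus has nonempty interior in $\mathcal N$. Every polynomial vanishing on it then vanishes on the connected analytic manifold $\mathcal N$.

Since $\mathcal N$ is defined by equations, it is the positive definite part of $X$. By Theorem 3, the relatively open set $\mathcal N\setminus\boldsymbol\Sigma(\xi)$ is nonempty. ∎

**Proof of Corollary 3.** Apply Lemma 5 to the complete graph with $K=[n]$. For each $k\le n$ there is one $k$-cluster, with vertex set $[n]$. The criterion asks for at least $n-k+1$ columns of size at least $k$. ∎

**Proof of Corollary 4.** Let $K$ be a staircase with $|K|\ge2$, and let $G=\Gamma_K[K]$ have $e$ edges. By Lemma 5, every positive definite matrix on $K$ supported on $G$ lies in $C(\mathcal S_K)$, and hence in $C\big((S_v\cap K)_{v\in K}\big)$.

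By (B1) and Lemma 2, $G$ has exactly $|K|$ clusters. The last part of Lemma 5, applied to $G$, shows that the sets $S_v\cap K$ contain a placement of all of them, and that its cone contains all these matrices. Comparing dimensions, the placement has at least $|K|+e$ entries.

One member of the placement is a singleton, whereas every $S_v\cap K$ has at least two elements. So $\sum_{v\in K}|S_v\cap K|>|K|+e$, and $K$ contains more than $e$ arcs. Two arcs lie on the same edge of $G$ and form a two-cycle. The second assertion follows from Theorems 2 and 3. ∎
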